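# Detection limits for goodness-of-fit tests in the errors-in-variables model $AX=B$ with uncorrelated errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a nonlinear departure from the model $AX\approx B$ can be detected by any test. The error rows $\tilde c$ are i.i.d. and centered, with scalar covariance, vanishing third moments, and $\mathsf Ee^{\lambda\|\tilde c\|}\le1+\eta$. Their components may be dependent. The latent rows are bounded, and under the alternative the design is sampled from a density. For one regressor and small $\eta$, one explicit formula bounds the minimax rate of every bounded departure from both sides, provided that the Laplace transform of the design has simple zeros, none with real part $\pm\lambda$. The formula involves three cumulants and the zeros below a cutoff of order $\lambda/\eta$, and the two bounds differ only in the constant in this cutoff. In particular, some fixed departures cannot be detected at any sample size. For any number of regressors, we prove a lower bound whose exponent is attained as $\eta\to0$ under a nondegeneracy condition.

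## 1 Introduction

A system $AX\approx B$ with $m$ rows, in which both data matrices contain measurement errors, is commonly fitted by total least squares (TLS). Kukush and Tsaregorodtsev [8] built a goodness-of-fit test on the mean TLS residual. Their error rows are i.i.d., with scalar covariance and vanishing third moments, and the components of a row may be dependent. A perturbation $g/\sqrt m$ enters the limit law of their statistic through a single vector $C_T$, so the test has no local power when $C_T=0$. They propose exponential weights as a remedy, at the cost of two further assumptions: independence of the errors in $A$ and $B$, and exponential moments.

The tests in [2, 6, 7, 11, 16, 17] use more information about the errors, such as independence, a known law or known moments of the covariate error, or replicated measurements. In [5, 15], nonlinear regressions are identified with unknown error laws, but the two error blocks are independent. We are not aware of earlier lower bounds for testing when the blocks are merely uncorrelated.

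Here we drop independence and ask what an exponential moment of order $\lambda$ can achieve. The latent rows are bounded, the design under the alternative has a density, and $\eta$ measures the size of the errors. Put
$$\gamma(x)=\min\{1/2,\ (1-x/\lambda)_+\},\qquad x\ge0.\tag{1.1}$$

There are two sources of power against a bounded perturbation $\varepsilon g$. If it first disturbs the cumulants of order at most three at order $\varepsilon^{j}$, they detect it at the rate $m^{-1/(2j)}$. For one regressor, if it first disturbs a simple zero $\zeta$ of the Laplace transform of the design at order $\varepsilon^j$, and $|\zeta|<\lambda/(2\eta)$, this zero detects it at the rate $m^{-\gamma(|\operatorname{Re}\zeta|)/j}$.

Our main result, Theorem 5, is the converse. For one regressor, small $\eta$, and simple zeros off the lines $|\operatorname{Re}z|=\lambda$, no test improves on the best of these rates, once the cutoff for $|\zeta|$ is multiplied by a constant. Theorem 4 covers any number of regressors. It shows in particular that if $\lambda$ is smaller than the radius of the zero-free tube of the transform, three cumulants already give the optimal rate.

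Several ingredients come from earlier work. Moving a convolution factor between the latent variable and the error goes back to Reiersøl [12]. Higher-order moment restrictions are used in [4]. Zeros of transforms are used for blind deconvolution in [9] and for deconvolution with known errors in [1]. The exponent (1.1) is the familiar one for estimating a mean from $\lambda/x$ moments [3]. The idea of making a signed kernel positive by convolution is due to Ruzsa and Székely [14]; Lemma 11 is a quantitative version with moment constraints.

Section 2 introduces the model and the quantities that govern the rates. The tests are constructed in Section 3, the bounds on power are stated in Section 4, and Section 5 sums up. All proofs are collected in the Appendix.

Norms of vectors and tensors are Euclidean. For a complex measure or a function $\nu$, we write
$$\hat\nu(\theta)=\int e^{\theta^\top c}\,d\nu(c),\qquad \|\nu\|_\lambda=\int e^{\lambda\|c\|}\,d|\nu|(c).$$
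This norm is submultiplicative under convolution. The first three cumulant tensors of a law are $\mathbf k=(k_1,k_2,k_3)$. The Hellinger distance $H$ is the $L^2$ distance between square roots of densities. A bar denotes an average over the rows. Constants, written $\mathit{const}$ or implied by $O(\cdot)$, do not depend on $m$ or $\varepsilon$. We put $1/\infty=0$.

## 2 Observation model and its testable features

### 2.1 Hypotheses and risk

Let $p=n+d$. We observe the rows $c_i=(a_i,b_i)\in\mathbb R^n\times\mathbb R^d$ of $[A\ B]$, where
$$c_i=c_i^0+\tilde c_i,\qquad c_i^0=(a_i^0,b_i^0),\qquad i=1,\dots,m.$$
Positive numbers $\lambda,\eta,R$ are given, and we assume the following.

(i) The errors $\tilde c_i$ are i.i.d. with law $Q$, and $\mathbf k(Q)=(0,\sigma^2\mathrm I_p,0)$ with unknown $\sigma>0$.

(ii) $\|Q\|_\lambda\le1+\eta$.

(iii) $\|c_i^0\|\le R$ for all $i$.

Condition (i) is taken from [8]. Let $\mathcal Q$ be the class of laws satisfying (i) and (ii). The hypotheses are:

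$\mathbf H_0$: the latent rows are nonrandom, and $b_i^0=X^\top a_i^0$ for some matrix $X$ and all $i$;

$\mathbf H_1(\varepsilon)$: $b_i^0=X^{0\top}a_i^0+\varepsilon g(a_i^0)$ for all $i$.

Under the alternative, $X^0$ is fixed, $\varepsilon>0$ is small, and we require:

(iv) The $a_i^0$ are independent copies of a vector $a^0$ whose law $\mu$ has a density, and they are independent of the errors. The function $g$ is bounded and Borel, and $\operatorname{ess\,sup}\|(a^0,X^{0\top}a^0)\|<R$.

Power is thus averaged over designs, so an upper bound for the power of a test also holds for some nonrandom design. The minimax risk over all tests $\phi$ is
$$\mathcal R_m(\varepsilon)=\inf_\phi\Big\{\sup_{\mathbf H_0,\,Q\in\mathcal Q}\mathsf E\phi+\sup_{Q\in\mathcal Q}\mathsf E_{\mathbf H_1(\varepsilon)}(1-\phi)\Big\}.$$
Let $\nu_\varepsilon$ be the law of $c_\varepsilon=(a^0,X^{0\top}a^0+\varepsilon g(a^0))$.

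**Definition 1.** Detection is *impossible below* $r_m$ if, for each $\alpha\in(0,1)$, there is $\xi>0$ such that $\mathcal R_m(\varepsilon)\ge1-\alpha$ whenever $\varepsilon\le\xi r_m$. It is *possible above* $r_m$ if, for each $\alpha$, there are $L,\varepsilon_0>0$ such that $\mathcal R_m(\varepsilon)\le\alpha$ whenever $Lr_m\le\varepsilon\le\varepsilon_0$. If both hold, $r_m$ is the *detection rate*.

The function $g$ is *hidden* if, for all small $\varepsilon$,
$$\nu_\varepsilon*Q_1=\nu'*Q_0$$
for some $Q_0,Q_1\in\mathcal Q$ and some law $\nu'$ on a set $\{b=X^\top a,\ \|c\|\le R\}$ under which $a$ has nonsingular covariance. In this case, $\mathcal R_m(\varepsilon)=1$ for every $m$.

### 2.2 The TLS fit and three cumulants

For a law $\nu$, put $V=\int cc^\top d\nu$, and let $\ell(\nu)$ be the gap between the $n$th and $(n+1)$th largest eigenvalues of $V$. If $\ell(\nu)>0$, let $P=P(\nu)$ be the spectral projector for the $d$ smallest eigenvalues. Put $\Pi=\mathrm I_p-P$, $s(\nu)=d^{-1}\operatorname{tr}PV$, and
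$$F(\nu)=\big(Pk_1,\ \ PV-s(\nu)P,\ \ k_3-\Pi^{\otimes3}k_3\big).$$
For the empirical law, the range of $\Pi$ is the TLS subspace, and $Pk_1$ is an injective linear image of the mean residual used in [8].

Where $\ell>0$, both $P$ and $F$ are analytic functions of the moments, and $F(\nu)=0$ if $\nu$ is concentrated on an $n$-dimensional subspace. Convolution with $Q\in\mathcal Q$ preserves $k_1,k_3$ and adds $\sigma^2\mathrm I_p$ to $V$. Hence
$$\ell(\nu*Q)=\ell(\nu),\qquad P(\nu*Q)=P(\nu),\qquad F(\nu*Q)=F(\nu).\tag{2.1}$$

Write $P_\varepsilon,\Pi_\varepsilon$ for the projectors of $\nu_\varepsilon$, and $v_\varepsilon=P_\varepsilon c_\varepsilon$. Let $j_0\in\{1,2,\dots,\infty\}$ be the order of vanishing of $F(\nu_\varepsilon)$ at $\varepsilon=0$, and put $\gamma_0=1/(2j_0)$. The nonlinear part of $g$ and its transform are
$$g_*(a)=g(a)-\big(\mathsf Eg(a^0)a^{0\top}\big)\big(\mathsf Ea^0a^{0\top}\big)^{-1}a,\qquad C(\theta)=\mathsf Eg_*(a^0)e^{\theta^\top c_0}.$$
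The vector $C_T$ of [8] is $C(0)$.

**Lemma 2.** *Assume (iv). The map $y\mapsto P_0(0,y)$ is injective on $\mathbb R^d$, and, uniformly on the support of $\mu$,*
$$v_\varepsilon=\varepsilon P_0(0,g_*(a^0))+O(\varepsilon^2).\tag{2.2}$$
*Moreover, $j_0\ge2$ if and only if $g_*$ is orthogonal in $L^2(\mu)$ to all polynomials of degree at most two.*

Suppose, for instance, that $X^0=0$ and $g$ is orthogonal to those polynomials. Then $v_\varepsilon=(0,\varepsilon g)$. We have $j_0=2$ unless $\mathsf Egg^\top$ is scalar and $\mathsf E(a^0-\mathsf Ea^0)\otimes g^{\otimes2}=0$. When these two conditions hold, $j_0=3$ if $\mathsf Eg^{\otimes3}\ne0$, and $j_0=\infty$ otherwise.

### 2.3 Zeros of the Laplace transform

The radius of the zero-free tube is
$$\kappa=\inf\{\|\operatorname{Re}\theta\|:\ \theta\in\mathbb C^p,\ \hat\nu_0(\theta)=0\}.$$
It is finite, since by Hadamard's theorem a compactly supported law with a zero-free transform is a point mass.

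For $n=1$, let $\mathbf e_\varepsilon$ be the unit vector with positive first coordinate in the range of $\Pi_\varepsilon$. Put $t_\varepsilon=\mathbf e_\varepsilon^\top c_\varepsilon$ and $f(z)=\mathsf Ee^{zt_0}$, so that $t_0=(1+\|X^0\|^2)^{1/2}a^0$. Our sharpest result needs one more condition.

(v) We have $n=1$, the zeros of $f$ are simple, and none has real part $\pm\lambda$.

Each zero $\zeta$ of $f$ then continues analytically to a zero $\zeta_\varepsilon$ of $z\mapsto\mathsf Ee^{zt_\varepsilon}$. Let $j(\zeta)\in\{1,2,\dots,\infty\}$ be the least order of vanishing at $\varepsilon=0$ of the analytic functions
$$\varepsilon\mapsto\mathsf E\,v_\varepsilon^{\otimes r}e^{\zeta_\varepsilon t_\varepsilon},\qquad r=1,2,\dots\tag{2.3}$$
By (2.2), $j(\zeta)=1$ exactly when $C(\zeta\mathbf e_0)\ne0$. If $X^0=0$ and $g=g_*$, then $j(\zeta)$ is the least $r$ with $\mathsf Eg^{\otimes r}e^{\zeta a^0}\ne0$. Define
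$$\Gamma(N)=\max\Big(\{\gamma_0\}\cup\Big\{\frac{\gamma(|\operatorname{Re}\zeta|)}{j(\zeta)}:\ f(\zeta)=0,\ |\zeta|<N\Big\}\Big).\tag{2.4}$$

## 3 Construction of the tests

Under $\mathbf H_0$, the transform of the latent law is constant in the directions orthogonal to the regression subspace. Small errors multiply it by a factor close to one, so its zeros of moderate size still extend in those directions. We test this property.

Let $P_m$ and $F_m$ be the values of $P$ and $F$ at the empirical law. Fix $\ell_0>0$; every test below accepts if the empirical gap is less than $\ell_0$. Put $T=\lambda^{-1}\log m$ and
$$\Phi_m(\theta)=\frac1m\sum_{i=1}^me^{\theta^\top c_i}\mathbf 1\{\|c_i\|\le T\},$$
$$W_m(\theta,w)=m^{\gamma(\|\operatorname{Re}\theta\|)}\big(|\Phi_m(\theta+\mathrm iP_mw)|-3|\Phi_m(\theta)|\big).$$
The arguments range over
$$\Theta=\{(\theta,w)\in\mathbb C^p\times\mathbb R^p:\ \|\operatorname{Re}\theta\|\le\lambda,\ \|\theta\|+\|w\|\le\lambda/(2\eta)\}.$$

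**Theorem 3.** *Assume (i)–(iii). Let the latent rows be nonrandom, or independent of each other and of the errors, and let $\nu$ be the average of their laws. For $\alpha\in(0,1)$ and $\lambda'<\lambda$, there are $L,m_0$, depending only on $\alpha,\lambda',\ell_0,\lambda,\eta,R,p$, with the following property. For $m\ge m_0$, each test below has level at most $\alpha$ under $\mathbf H_0$. It has power at least $1-\alpha$ if $\ell(\nu)\ge2\ell_0$ and the accompanying condition holds.*

(a) *Reject if $\sqrt m\|F_m\|>L$. The condition is $\sqrt m\|F(\nu)\|\ge3L$.*

(b) *Given $(\theta,w)\in\Theta$ with $\|\operatorname{Re}\theta\|\le\lambda'$, reject if $W_m(\theta,w)>L$. The condition is*
$$\hat\nu(\theta)=0,\qquad|\hat\nu(\theta+\mathrm iP(\nu)w)|\ge5L\,m^{-\gamma(\|\operatorname{Re}\theta\|)}.\tag{3.1}$$

(c) *Reject if $\sup_\Theta W_m>L\log m$. The condition is that (3.1) holds at some point of $\Theta$ with $L\log m$ in place of $L$.*

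## 4 Limits on the power of all tests

We begin with an arbitrary number of regressors.

**Theorem 4.** *Assume (i)–(iv).*

(a) *Detection is possible above $m^{-\gamma_0}$. Suppose also that $\hat\nu_0(\theta)=0$, $C(\theta)\ne0$, and $\|\theta\|<\lambda/(2\eta)$. Then it is possible above $m^{-\beta}$ for $0<\beta<\gamma(\|\operatorname{Re}\theta\|)$, and for $\beta=1/2$ if $\|\operatorname{Re}\theta\|<\lambda/2$.*

(b) *For every $\eta>0$ and $\beta>\gamma(\kappa)$, detection is impossible below $m^{-\max\{\gamma_0,\beta\}}$. If $\kappa\le\lambda/2$ or $\kappa>\lambda$, one may take $\beta=\gamma(\kappa)$. If $\kappa>\lambda$ and $j_0=\infty$, then $g$ is hidden.*

For $\lambda<\kappa$, the detection rate is therefore exactly $m^{-\gamma_0}$, however small the errors are. For general $\lambda$, call $g$ *nondegenerate* if the infimum defining $\kappa$ is unchanged on restricting to zeros with $C(\theta)\ne0$. For such $g$, the exponents in (a) and (b) meet, as $\eta\to0$, at $\max\{\gamma_0,\gamma(\kappa)\}$.

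For one regressor, we can treat every $g$, remove the loss in the exponent, and follow the dependence on the size of the errors.

**Theorem 5.** *Assume (i)–(v).*

(a) *Detection is possible above $m^{-\Gamma(\lambda/(2\eta))}$.*

(b) *There are $M_d$, depending only on $d$, and $\eta_0>0$, not depending on $g$, such that for $\eta\le\eta_0$ detection is impossible below $m^{-\Gamma(M_d\lambda/\eta)}$. If $\Gamma(M_d\lambda/\eta)=0$, then $g$ is hidden.*

The function $\Gamma$ is a nondecreasing step function. Whenever its two values above agree, the theorem gives the detection rate up to constant factors. This happens for all small $\eta$ if $\Gamma$ attains its supremum.

The tests used in Theorems 4(a) and 5(a) may depend on the alternative. The proofs also show that tests (a) and (c) of Theorem 3, used together, attain those rates up to a factor $\log m$. Apart from the gap bound $\ell_0$, they need no knowledge of $\mu$, $X^0$, $g$, or $\varepsilon$.

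**Corollary 6.** *Assume (i)–(iv), and let $\eta>0$ be arbitrary.*

(a) *Under (v), detection is impossible below $m^{-1/4}$ for every $g$ in a linear subspace of codimension $O(1+1/\eta)$ in the space of bounded Borel functions.*

(b) *Let $X^0=0$, and suppose that either (v) holds or $\lambda<\kappa$. Then there is a hidden function $g=g_*$ with values in $\{-1,1\}^d$.*

**Remark 7.** A hidden function also defeats tests whose level is only pointwise asymptotic. Almost every i.i.d. sequence from $\nu'$ satisfies the design conditions of [8], and $Q_0$ satisfies its error conditions. Suppose that a test has asymptotic level $\alpha$ in every fixed null model of [8]. By Fatou's lemma, its power against the fixed alternative $\mathbf H_1(\varepsilon)$ with errors $Q_1$ has upper limit at most $\alpha$.

**Example 8.** Let $X^0=0$, and let $\mu$ have density proportional to $\exp(-\kappa\sum_r a^{(r)})$ on $[0,1]^n$, where $\kappa\ge0$. Its transform vanishes exactly when some coordinate equals $\kappa+2\pi\mathrm il$ with $l\in\mathbb Z\setminus\{0\}$. Thus $\kappa$ is the tube radius.

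Suppose that $C$ vanishes at all such points whose other coordinates are imaginary. By Fourier uniqueness, $g_*$ is a.e. constant in each variable, and $\mathsf Eg_*a^{0\top}=0$ forces $g_*=0$. Hence every $g$ that is not a.e. linear is nondegenerate.

For $n=1$, $\lambda\ne\kappa$, and $\eta$ small enough depending on $g$, the detection rate of such a function is $m^{-\max\{\gamma_0,\gamma(\kappa)\}}$. If $j_0=\infty$, the rate is $m^{-1/2}$ for $\lambda\ge2\kappa$ and $m^{-(1-\kappa/\lambda)}$ for $\kappa<\lambda<2\kappa$, whereas $g$ is hidden for $\lambda<\kappa$.

**Example 9.** Let $n=d=1$, $X^0=0$, and let $\mu$ be uniform on $[0,1]$. Let $g$ have period $1/l$, with $l$ a positive integer, and take the values $1,-1,-1,1,-1,1,1,-1$ on successive eighths of a period. It is orthogonal to quadratics, and $j_0=\infty$.

Periodicity gives $j(2\pi\mathrm ir)=\infty$ for $0<|r|<l$. The $l$th Fourier coefficient is a nonzero multiple of $(1-x)(1-x^2)(1-x^4)$ at $x=e^{\pi\mathrm i/4}$, so $j(2\pi\mathrm il)=1$. The rate is therefore $m^{-1/2}$ for $\eta<\lambda/(4\pi l)$, while $g$ is hidden for $M_1\lambda/(2\pi l)\le\eta\le\eta_0$. Thus the order $\lambda/\eta$ of the cutoff cannot be improved in either part of Theorem 5.

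## 5 Conclusion

For bounded designs and small errors, complex exponential weights improve on the test of [8] without independence of the error blocks. They improve on the three-cumulant rate only if $\lambda\ge\kappa$. For nondegenerate departures and small $\eta$, they reach the rate $m^{-1/2}$ when $\lambda>2\kappa$. Under (v), the gain is confined to finitely many zeros, and no test is consistent against all nonlinear alternatives.

We have not found the exact rates for multiple zeros, for zeros with real part $\pm\lambda$, or for degenerate departures with $n\ge2$. The best constant in the cutoff is also open. The lower bounds are minimax over $\mathcal Q$ and do not apply to the smaller class with independent error blocks.

## Appendix

We use two classical facts [10] about an entire function $f$ with $f(0)=1$ and $|f(z)|\le e^{R|z|}$. By Jensen's formula, it has at most $3Rr$ zeros in $|z|\le r$. By Hadamard's theorem, $f(z)=e^{f'(0)z}\prod_\zeta(1-z/\zeta)e^{z/\zeta}$.

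**Lemma 10.** *Assume (iv). For small $\varepsilon$, there is a law $\nu'$ on the range of $\Pi_\varepsilon$, supported in $\|c\|\le R$, that can be coupled with $\nu_0$ at mean distance $O(\varepsilon)$ and satisfies*
$$\|\mathbf k(\nu_\varepsilon)-\mathbf k(\nu')-(0,s(\nu_\varepsilon)\mathrm I_p,0)\|\le\mathit{const}\,\|F(\nu_\varepsilon)\|.\tag{A.1}$$
*Under (v), we may also require $\hat\nu'(\zeta_\varepsilon\mathbf e_\varepsilon)=0$ for all zeros $\zeta$ of $f$ in a given disc centered at the origin.*

*Proof.* Write $k_r,V,P,\Pi,s$ for the quantities associated with $\nu_\varepsilon$. We prescribe
$$\mathbf k(\nu')=(\Pi k_1,\ \Pi k_2\Pi-s\Pi,\ \Pi^{\otimes3}k_3)=\mathbf k(\nu_0)+O(\varepsilon).$$
This gives (A.1), because
$$k_2-\Pi k_2\Pi-sP=(PV-sP)-(k_1k_1^\top-\Pi k_1k_1^\top\Pi).$$

Let $\nu'$ be the law of $\Pi c_\varepsilon$ when $a^0$ has law $(1+\chi)\mu$. The range of $\Pi$ is a graph $b=X^\top a$, so it suffices to prescribe the moments of the first $n$ coordinates. All requirements, including total mass one, form a finite system
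$$\int h_{r,\varepsilon}(1+\chi)\,d\mu=y_{r,\varepsilon},\qquad h_{r,\varepsilon}=h_{r,0}+O(\varepsilon),\quad y_{r,\varepsilon}=\int h_{r,0}\,d\mu+O(\varepsilon).$$
The $h_{r,0}$ are the monomials of degree at most three and, under (v), the real and imaginary parts of $e^{\zeta t_0}$ with $\operatorname{Im}\zeta>0$. (The function $f$ has no real zeros.)

These analytic functions are linearly independent. Since $\mu$ has a density, their Gram matrix is nonsingular. The system therefore has a solution $\chi$ in their span that is uniformly $O(\varepsilon)$ on the support of $\mu$. This gives positivity and the coupling bound. $\square$

The next lemma turns an approximate identity between signed kernels into one between admissible error laws.

**Lemma 11.** *Let $\eta\le1$, $\Lambda=16(p+1)\lambda/\eta$, and $\delta=\delta_*\eta^3$, where $\delta_*>0$ is small and depends only on $p,\lambda$. Let $\varphi$ be a density with cumulants as in (i) and $\|\varphi\|_\lambda\le1+\eta/8$. Let $\nu,\nu'$ be laws on $\|c\|\le R$, and let $0\le s\le\delta$. Suppose that real functions $G_0,G_1$ with integral one satisfy*
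$$\|G_l-\varphi\|_\lambda\le\delta\quad(l=0,1),\qquad\nu*G_1-\nu'*G_0=D+D'.$$
*Then there are $Q_0,Q_1\in\mathcal Q$ such that*
$$H(\nu*Q_1,\nu'*Q_0)\le\mathit{const}\,\big(\|D\|_0^{1/2}+\|D'\|_\Lambda+\|\mathbf k(\nu)-\mathbf k(\nu')-(0,s\mathrm I_p,0)\|\big),$$
*where the constant depends only on $p,\lambda,\eta,R$.*

*Proof.* (a) *Positivity.* Let $K$ be the density proportional to $e^{-\Lambda\|c\|}$. Then
$$e^{-\Lambda\|y\|}K(c)\le K(c-y)\le e^{\Lambda\|y\|}K(c).\tag{A.2}$$
Since $\Lambda\int\|c\|\varphi\le2(p+1)$, Jensen's inequality gives $\varphi*K\ge2\beta_pK$, where $\beta_p=e^{-2(p+1)}/2$. Put
$$h=|G_0-\varphi|+|G_1-\varphi|,\qquad S=\Big(1-\frac{\|h\|_0}{\beta_p}\Big)\,K*\sum_{r\ge0}(h/\beta_p)^{*r}.$$
The series converges in $\|\cdot\|_\lambda$. The function $S$ is a probability density with $\varphi*S\ge2\beta_pS$ and $h*S\le\beta_pS$. Consequently,
$$Q_l':=G_l*S\ge\beta_pS$$
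is a probability density. Also $\|Q_l'-\varphi*K\|_\lambda=O(\delta)$, with a constant depending only on $p$.

(b) *Hellinger distance.* Put $\psi_1=\nu*Q_1'$ and $\psi_0=\nu'*Q_0'$. Inequalities (A.2) hold for $S$ as well. Hence $\psi_1\ge\beta_pe^{-\Lambda R}S$ and $|D'*S|\le\|D'\|_\Lambda S$, so
$$|\psi_1-\psi_0|\le|D|*S+u\psi_1,\qquad u=\beta_p^{-1}e^{\Lambda R}\|D'\|_\Lambda.$$
Where the first summand is the larger, bound $(\sqrt{\psi_1}-\sqrt{\psi_0})^2$ by $|\psi_1-\psi_0|$. Elsewhere, bound it by $(\psi_1-\psi_0)^2/\psi_1$. This yields
$$H^2(\psi_1,\psi_0)\le2\|D\|_0+4u^2.\tag{A.3}$$
Sixth moments are bounded, so the Cauchy–Schwarz inequality also gives
$$\|\mathbf k(\psi_1)-\mathbf k(\psi_0)\|\le\mathit{const}\,H(\psi_1,\psi_0).\tag{A.4}$$

(c) *Correction of the cumulants.* Let $U$ be uniform on the ball of radius $1/\Lambda$. Cubic polynomials $\chi$ with $\int\chi\,dU=0$ correspond affinely and bijectively to the moments of orders one to three of $(1+\chi)U$. Moments and cumulants are polynomial functions of each other. Thus every cumulant triple $\mathbf y$ near $\mathbf k(U)$ belongs to a law $U_{\mathbf y}=(1+\chi_{\mathbf y})U$ with $|\chi_{\mathbf y}|\le1/2$ on the ball, and
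$$H(U_{\mathbf y},U_{\mathbf y'})\le\mathit{const}\,\|\mathbf y-\mathbf y'\|.$$
By scaling from the unit ball, the admissible neighborhood has radius at least $\min(1,\Lambda^{-3})$ times a positive constant depending on $p$.

Write $\mathbf k(\varphi*K*U)=(0,\sigma^2\mathrm I_p,0)$, and put
$$\mathbf y_1=(0,\sigma^2\mathrm I_p,0)-\mathbf k(Q_1'),\qquad\mathbf y_0=(0,(\sigma^2+s)\mathrm I_p,0)-\mathbf k(Q_0').$$
Both are within $O(\delta)$ of $\mathbf k(U)$, with a constant depending only on $p,\lambda$. For small $\delta_*$, the laws $Q_l=Q_l'*U_{\mathbf y_l}$ are therefore defined and satisfy (i). They satisfy (ii) because
$$\|Q_l\|_\lambda\le\big((1+\eta/8)(1-\lambda/\Lambda)^{-p}+O(\delta)\big)e^{\lambda/\Lambda}\le(1+\eta/8)^2+O(\delta).$$
Finally,
$$\mathbf y_0-\mathbf y_1=\big[\mathbf k(\psi_1)-\mathbf k(\psi_0)\big]-\big[\mathbf k(\nu)-\mathbf k(\nu')-(0,s\mathrm I_p,0)\big].$$
Convolution contracts $H$, so the distance in the statement is at most $H(\psi_1,\psi_0)+H(U_{\mathbf y_1},U_{\mathbf y_0})$. Now apply (A.3) and (A.4). $\square$

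Both lower bounds use these lemmas in the same way. Let $\varepsilon\le\xi m^{-\gamma_0}$ with $\xi$ small, so that $\|F(\nu_\varepsilon)\|\le\mathit{const}\,\xi/\sqrt m$. Take $\nu=\nu_\varepsilon$, $s=s(\nu_\varepsilon)$, and $\nu'$ from Lemma 10. It suffices to find kernels as in Lemma 11 with
$$\|D\|_0\le\mathit{const}\,\xi/m,\qquad\|D'\|_\Lambda\le\mathit{const}\,\xi/\sqrt m,\tag{A.5}$$
where the constants do not depend on $\xi$. Indeed, $(\nu'*Q_0)^{\otimes m}$ is a mixture of laws from $\mathbf H_0$. The total variation distance between two $m$-fold products is at most $\sqrt m\,H$. Hence
$$\mathcal R_m(\varepsilon)\ge1-\sqrt m\,H(\nu_\varepsilon*Q_1,\nu'*Q_0)\ge1-\mathit{const}\sqrt\xi.$$
If $j_0=\infty$ and $D=D'=0$, the distance vanishes and $g$ is hidden.

**Lemma 12.** *Let $\varphi$ be a centered spherical normal density, and let $0<x<\kappa$. There is a smooth real function $\rho$ with $\nu_0*\rho=\varphi$ and $|\rho(c)|+\|\nabla\rho(c)\|\le\mathit{const}\,e^{-x\|c\|}$.*

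*Proof.* Let $\|\operatorname{Re}\theta\|\le x$ and $r=\|\theta\|\ge1$. The function $z\mapsto\hat\nu_0(z\theta/r)$ has at most $6Rr$ zeros in $|z|<2r$. Each is at distance at least $u=\min(1,\kappa-x)$ from $r$.

Divide this function by the Blaschke factors $2r(z-z_l)/(4r^2-\bar z_lz)$ of those zeros. Each factor has modulus at least $u/(3r)$ at $z=r$. The quotient $h$ has no zeros in the disc, $|h|\le e^{2Rr}$ there, and $|h(0)|\ge1$. Harnack's inequality for $2Rr-\log|h|$ gives $|h(r)|\ge e^{-4Rr}$. Thus
$$|\hat\nu_0(\theta)|\ge e^{-4Rr}\big(u/(3r)\big)^{6Rr}.$$

It follows that $\hat\varphi/\hat\nu_0$ has Gaussian decay in the tube $\|\operatorname{Re}\theta\|\le x$. Define $\rho$ as its inverse transform. Moving the integration to $\operatorname{Re}\theta=xc/\|c\|$ gives both bounds. $\square$

The last lemma shows that small errors can absorb all the large zeros of $f$.

**Lemma 13.** *Assume (iv) and $n=1$. There is $M_d$ such that the following holds for small $\eta$. Put $N=M_d\lambda/\eta$ and $q_0(z)=\prod_{|\zeta|<N}(1-z/\zeta)$, where the product is over zeros of $f$. There exist*

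- *a density $\varphi=\varphi_1\otimes\varphi_2$ on $\mathbb R\times\mathbb R^d$, admissible in Lemma 11, with $\varphi_2$ spherical normal;*
- *a real function $\omega$ on $\mathbb R$, with integral one and $\|\omega\|_x<\infty$ for all $x$,*

*such that $\hat\omega f/q_0$ is the transform of a function $\tilde\varphi_1$ with $\|\tilde\varphi_1-\varphi_1\|_\lambda\le\delta/4$.*

*Proof.* Let $J$ be the density proportional to $t^{-4}\sin^4(Nt/64)$. Its characteristic function vanishes outside $[-N/16,N/16]$, and its variance is an absolute constant times $N^{-2}$. Let $\varphi_1$ be the density proportional to $J(t)e^{-t^2/2}$; the normalizing factor is at most 2 for large $N$. Give each coordinate of $\varphi_2$ the variance of $\varphi_1$.

Then $\varphi$ has cumulants as in (i). Moreover, $\int\|c\|\varphi\le M\sqrt p/N$ with an absolute constant $M$, and $\int\|c\|^2e^{\lambda\|c\|}\varphi=O(N^{-2})$. For $M_d=16M\sqrt p$ and small $\eta$, we obtain $\|\varphi\|_\lambda\le1+\eta/8$. Substituting the Fourier representation of $J$ gives
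$$|\hat\varphi_1(x+\mathrm iy)|\le2\exp\{x^2/2-(|y|-N/16)_+^2/2\}.\tag{A.6}$$

Write $f(z)=e^{\beta_Nz}q_0(z)\Psi(z)$, with real $\beta_N$ and $\Psi(z)=\prod_{|\zeta|\ge N}(1-z/\zeta)e^{z/\zeta}$. The zero count gives $\sum_{|\zeta|\ge N}|\zeta|^{-2}\le6R/N$. We have $|(1-z)e^z|\le e^{|z|^2/2}$ for all $z$, and $|\log(1-z)+z|\le|z|^2$ for $|z|\le1/2$. Therefore
$$|\Psi(z)|\le e^{3R|z|^2/N}\quad(z\in\mathbb C),\qquad|1/\Psi(z)|\le e^{2RN}\quad(|z|\le N/2).$$

Let $u$ be the Taylor polynomial of $1/\Psi$ at zero of degree $r=\lceil(6R+2)N\rceil$. Cauchy's estimates give
$$|u(z)\Psi(z)-1|\le e^{3RN}2^{-r}\le e^{-N}\quad(|z|\le N/4),$$
$$|u(z)|\le e^{2RN}(1+2|z|/N)^r\le e^{2RN+2r|z|/N}\quad(z\in\mathbb C).$$
Let $N$ be large and $z=x+\mathrm iy$ with $|x|\le\lambda+1$. By these bounds and (A.6), $|(u\Psi-1)\hat\varphi_1|$ is $O(e^{-N})$ for $|y|\le N/8$ and $O(e^{-y^2/16})$ for $|y|>N/8$. The constants depend only on $\lambda,R$.

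Inverting along $x=\pm(\lambda+1)$, we see that the function with transform $(u\Psi-1)\hat\varphi_1$ is $O(Ne^{-N})e^{-(\lambda+1)|t|}$. Its $\|\cdot\|_\lambda$ norm is less than $\delta_*\eta^3/4$ for small $\eta$.

Define $\hat\omega=e^{-\beta_Nz}u\hat\varphi_1$. Then $\omega$ is a finite real combination of derivatives of a translate of $\varphi_1$, we have $\hat\omega(0)=1$, and $\hat\omega f/q_0=u\Psi\hat\varphi_1$. $\square$

*Proof of Lemma 2.* The kernel of $P_0$ is a graph over the first $n$ coordinates, which gives injectivity. Absorb the linear part of $g$ to write
$$c_\varepsilon=(a^0,X_\varepsilon^\top a^0)+\varepsilon(0,g_*(a^0)),\qquad X_\varepsilon=X^0+O(\varepsilon).$$
Since $\mathsf Eg_*a^{0\top}=0$, the second moment matrices of $c_\varepsilon$ and of the first summand differ by $O(\varepsilon^2)$. Thus $P_\varepsilon$ is within $O(\varepsilon^2)$ of the projector onto the orthogonal complement of the graph of $X_\varepsilon^\top$. This proves (2.2).

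By (2.2), the first component of $F(\nu_\varepsilon)$ is $O(\varepsilon^2)$ exactly when $\mathsf Eg_*=0$. The second component is always $O(\varepsilon^2)$. If $\mathsf Eg_*=0$, the linear term of the third consists of three mutually orthogonal tensors, each an injective linear image of $\mathsf Eg_*\otimes(a^0-\mathsf Ea^0)^{\otimes2}$. The criterion follows. $\square$

*Proof of Theorem 3.* All stochastic bounds below are uniform over the admissible laws. Put $K_0=(1+\eta)e^{\lambda R}$, so that $\|\nu*Q\|_\lambda\le K_0$. The empirical moments of order at most three differ from those of $\nu*Q$ by $O_p(m^{-1/2})$. The same holds for the gaps, by Weyl's inequality.

If $\ell(\nu)<\ell_0/2$, the tests accept with probability tending to one. If $\ell(\nu)\ge2\ell_0$, the gap check is passed with probability tending to one. We may therefore assume $\ell(\nu)\ge\ell_0/2$. With $P=P(\nu)$, smoothness and (2.1) give
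$$P_m-P=O_p(m^{-1/2}),\qquad F_m-F(\nu)=O_p(m^{-1/2}).$$
Under $\mathbf H_0$, we have $F(\nu)=0$. This proves (a).

Let $x=\|\operatorname{Re}\theta\|\le\lambda$ and $\|\theta\|\le\lambda/(2\eta)$. The inequality $|e^{\theta^\top c}-1|\le\|\theta\|(e^{\lambda\|c\|}-1)/\lambda$ gives $|\hat Q(\theta)-1|\le1/2$. Put $\Phi=\hat\nu\hat Q$ and
$$W(\theta,w)=m^{\gamma(x)}\big(|\Phi(\theta+\mathrm iPw)|-3|\Phi(\theta)|\big).$$
Under $\mathbf H_0$, $\hat\nu(\theta+\mathrm iPw)=\hat\nu(\theta)$, so $W\le0$ on $\Theta$. Under (3.1), $W\ge5L/2$. It remains to bound $W_m-W$.

The bias and variance of $\Phi_m$ satisfy
$$|\mathsf E\Phi_m(\theta)-\Phi(\theta)|\le K_0e^{-(\lambda-x)T}\le K_0m^{-\gamma(x)},$$
$$\operatorname{Var}\Phi_m(\theta)\le K_0m^{-1}e^{(2x-\lambda)_+T}=K_0m^{-2\gamma(x)}.$$
Replacing $P_m$ by $P$ changes $\Phi_m(\theta+\mathrm iP_mw)$ by at most
$$\|w\|\,\|P_m-P\|\ \overline{\|c\|e^{x\|c\|}\mathbf 1\{\|c\|\le T\}}.$$
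This is $O_p(m^{-1/2})$ for $x\le\lambda'$, and $O_p(m^{-1/2}\log m)$ simultaneously on $\Theta$. Hence $W_m-W=O_p(1)$ at a given point with $x\le\lambda'$, which proves (b).

The summands of $\Phi_m(\theta)$ are bounded by $m^{x/\lambda}\le m^{1-\gamma(x)}$. Apply Bernstein's inequality on a net of mesh $m^{-2}$, whose size is polynomial in $m$. It gives $m^{\gamma(x)}|\Phi_m-\mathsf E\Phi_m|=O_p(\log m)$ simultaneously on the net. Both $\Phi_m$ and its mean have Lipschitz constant at most $mT$, and $m^{\gamma(x)}$ changes by a bounded factor within a cell. Hence $\sup_\Theta|W_m-W|=O_p(\log m)$, which proves (c). $\square$

*Proof of Theorem 4.* (a) Apply Theorem 3 with $\alpha/2$ and $\ell_0=\ell(\nu_0)/3$. If $j_0<\infty$, then $\|F(\nu_\varepsilon)\|\ge\mathit{const}\,\varepsilon^{j_0}$, which gives the first assertion. If $j_0=\infty$, that assertion is vacuous.

Hurwitz's theorem on the complex line through $\theta$ gives zeros $\theta_\varepsilon\to\theta$ of $\hat\nu_\varepsilon$. By (2.2),
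$$\hat\nu_\varepsilon(\theta_\varepsilon+\mathrm iP_\varepsilon w)=\mathrm i\varepsilon\,w^\top P_0(0,C(\theta))+o(\varepsilon).$$
The coefficient is nonzero for some arbitrarily small real $w$. Also $\gamma(\|\operatorname{Re}\theta_\varepsilon\|)\ge\beta$ for small $\varepsilon$. Thus (3.1) holds once $\varepsilon m^\beta$ is large. The condition in Theorem 3(c) holds once $\varepsilon m^\beta/\log m$ is large.

(b) Since $\mathcal Q$ increases with $\eta$, assume $\eta\le1$. Let $\varphi$ be a centered spherical normal density with $\|\varphi\|_\lambda\le1+\eta/8$, and let $\varepsilon\le\xi m^{-\max\{\gamma_0,\beta\}}$. Any two laws $\nu_1,\nu_2$ among $\nu_0,\nu_\varepsilon,\nu'$ can be coupled at mean distance $O(\varepsilon)$. Integrating along the segments between coupled points gives, for Lipschitz $h$ and $x\ge0$,
$$\|(\nu_1-\nu_2)*h\|_x\le\mathit{const}\,e^{xR}\varepsilon\,\|\nabla h\|_x.\tag{A.7}$$

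If $\kappa\le\lambda/2$, take $G_0=G_1=\varphi$, $D=0$, and $D'=(\nu_\varepsilon-\nu')*\varphi$. Then (A.7) gives (A.5).

If $\lambda/2<\kappa\le\lambda$, choose $\lambda/2<x<x'<\kappa$ with $\gamma(x)\le\beta$. Take $\rho$ from Lemma 12 with decay rate $x'$, and put $\rho_T(c)=\rho(c)\min\{1,(T+1-\|c\|)_+\}$. Then
$$\|\nabla\rho_T\|_\lambda\le\mathit{const}\,m^{\gamma(x)},\qquad\|\nabla(\rho-\rho_T)\|_0\le\mathit{const}\,m^{\gamma(x)-1}.$$
Define
$$G_1=\varphi+(\nu'-\nu_0)*\rho_T,\qquad G_0=\varphi+(\nu_\varepsilon-\nu_0)*\rho_T.$$
They have integral one, and $\|G_l-\varphi\|_\lambda\le\mathit{const}\,\xi\le\delta$ by (A.7). Since $\varphi=\nu_0*\rho$,
$$D:=\nu_\varepsilon*G_1-\nu'*G_0=(\nu_\varepsilon-\nu')*\nu_0*(\rho-\rho_T).$$
By (A.7), condition (A.5) holds with $D'=0$.

If $\kappa>\lambda$, take $\rho$ with decay rate in $(\lambda,\kappa)$, and use the same kernels with $\rho$ in place of $\rho_T$. Now $\|\nabla\rho\|_\lambda<\infty$ and $D=D'=0$. This proves the remaining assertions. $\square$

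*Proof of Theorem 5.* (a) By Theorem 4(a), it suffices to treat a zero $\zeta$ with $|\zeta|<\lambda/(2\eta)$, $x=|\operatorname{Re}\zeta|<\lambda$, and $j=j(\zeta)<\infty$. Put $\theta_\varepsilon=\zeta_\varepsilon\mathbf e_\varepsilon$. Then $\hat\nu_\varepsilon(\theta_\varepsilon)=0$ and
$$\hat\nu_\varepsilon(\theta_\varepsilon+\mathrm iP_\varepsilon w)=\sum_{r\ge1}\frac{\mathrm i^r}{r!}\,\mathsf E(w^\top v_\varepsilon)^re^{\zeta_\varepsilon t_\varepsilon}.$$
The coefficients of $\varepsilon^0,\dots,\varepsilon^{j-1}$ vanish. The coefficient of $\varepsilon^j$ is a nonzero polynomial in $w$, because different values of $r$ contribute different degrees. For some arbitrarily small real $w$, the modulus is therefore at least $\mathit{const}\,\varepsilon^j$.

We have $\gamma(|\operatorname{Re}\zeta_\varepsilon|)=\gamma(x)+O(\varepsilon)$. If $\varepsilon\le1/\log m$, then (3.1) holds once $\varepsilon^jm^{\gamma(x)}$ is large. The condition in Theorem 3(c) holds once this quantity exceeds a large multiple of $\log m$. If $1/\log m<\varepsilon\le\varepsilon_0$, both conditions hold for large $m$, since $\gamma(|\operatorname{Re}\zeta_\varepsilon|)\ge\gamma(x)/2>0$.

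(b) Fix a small $\eta$ and the objects of Lemma 13, none of which depends on $g$. Let $Z$ be the set of zeros with $|\zeta|<N$; it is nonempty for small $\eta$. Write $\gamma_\zeta=\gamma(|\operatorname{Re}\zeta|)$. Let $\varepsilon\le\xi m^{-\Gamma(N)}$ with $\xi\le1$, so that
$$\varepsilon^{j(\zeta)}m^{\gamma_\zeta}\le\xi\qquad(\zeta\in Z,\ j(\zeta)<\infty).\tag{A.8}$$

The class $\mathcal Q$ is invariant under orthogonal maps. We may thus use orthonormal coordinates $(t,v)\in\mathbb R\times\mathbb R^d$ with first axis $\mathbf e_\varepsilon$, and dual variables $(z,w)$. Take $\nu'$ from Lemma 10. Its transform depends only on $z$ and vanishes at $\zeta_\varepsilon$ for all $\zeta\in Z$. As $\varepsilon\to0$, both $\nu_\varepsilon$ and $\nu'$ converge weakly to the law of $(t_0,0)$.

*The obstruction at a zero.* Define a complex measure on $\mathbb R^d$ by
$$\tau_\zeta(\cdot)=\mathsf Ee^{\zeta_\varepsilon t_\varepsilon}\mathbf 1\{v_\varepsilon\in\cdot\}.$$
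Then $\hat\tau_\zeta(w)=\hat\nu_\varepsilon(\zeta_\varepsilon,w)$ and $\hat\tau_\zeta(0)=0$. If $j(\zeta)=\infty$, all moments of this compactly supported measure vanish, so $\tau_\zeta=0$.

Otherwise, expand $\varphi_2(v-v_\varepsilon)$ in $v_\varepsilon$ up to degree $j(\zeta)-1$. The moments (2.3) are $O(\varepsilon^{j(\zeta)})$. The remainder has the same order, because $v_\varepsilon=O(\varepsilon)$. Derivatives of $\varphi_2$ have Gaussian decay, so
$$\|\tau_\zeta*\varphi_2\|_\Lambda\le\mathit{const}\,\varepsilon^{j(\zeta)}.\tag{A.9}$$

*The kernels.* Since the zeros are simple,
$$q_\varepsilon(z):=\prod_{\zeta\in Z}(1-z/\zeta_\varepsilon)\quad\text{satisfies}\quad\frac1{q_\varepsilon(z)}=\sum_{\zeta\in Z}\frac{A_\zeta}{z-\zeta_\varepsilon},$$
with coefficients $A_\zeta$ continuous in $\varepsilon$. For a law $\nu$ on the ball of radius $R$, let $I_\zeta\nu$ be the measure with transform
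$$\frac{\hat\nu(z,w)-\hat\nu(\zeta_\varepsilon,w)}{z-\zeta_\varepsilon}=\int\!\!\int_0^te^{zu+w^\top v}e^{\zeta_\varepsilon(t-u)}\,du\,d\nu(t,v).$$
It is supported in the same ball, has bounded total variation, and depends weakly continuously on $(\zeta_\varepsilon,\nu)$.

Let $T_\zeta$ have the sign of $\operatorname{Re}\zeta$, with
$$|T_\zeta|=\begin{cases}0,&|\operatorname{Re}\zeta|\le\lambda/2,\\ T,&\lambda/2<|\operatorname{Re}\zeta|<\lambda,\\ \infty,&|\operatorname{Re}\zeta|>\lambda.\end{cases}$$
Let $Y_\zeta$ be the function on $\mathbb R$ whose transform, for imaginary $z$, is
$$-\int_0^{T_\zeta}e^{(z-\zeta_\varepsilon)u}\,du=\frac{1-e^{(z-\zeta_\varepsilon)T_\zeta}}{z-\zeta_\varepsilon}.$$
The exponential on the right is read as zero when $|T_\zeta|=\infty$.

Only zeros with $\tau_\zeta\ne0$ require estimates. If such a zero belongs to the middle case, then $\Gamma(N)>0$, so $\varepsilon T=O(1)$. Since $\zeta_\varepsilon=\zeta+O(\varepsilon)$, we obtain
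$$\|Y_\zeta\|_\lambda\le\mathit{const}\,m^{\gamma_\zeta},\qquad|e^{-\zeta_\varepsilon T_\zeta}|\le\mathit{const}\,m^{\gamma_\zeta-1}.\tag{A.10}$$
The first inequality holds in the other two cases as well. Define
$$G_1=(\omega\otimes\varphi_2)*\sum_{\zeta\in Z}A_\zeta\,I_\zeta\nu',\qquad G_0=(\omega\otimes\varphi_2)*\sum_{\zeta\in Z}A_\zeta\big(I_\zeta\nu_\varepsilon+Y_\zeta\otimes\tau_\zeta\big).$$
These functions are real, since conjugate zeros give conjugate terms. Their transforms are
$$\hat G_1=\hat\omega\hat\varphi_2\,\frac{\hat\nu'}{q_\varepsilon},\qquad\hat G_0=\hat\omega\hat\varphi_2\Big(\frac{\hat\nu_\varepsilon}{q_\varepsilon}-\sum_{\zeta\in Z}A_\zeta\frac{e^{(z-\zeta_\varepsilon)T_\zeta}}{z-\zeta_\varepsilon}\,\hat\tau_\zeta\Big).\tag{A.11}$$
Both equal one at the origin.

*Closeness to $\varphi$.* Translation of $\omega\otimes\varphi_2$ is continuous in $\|\cdot\|_\lambda$. Convolution with it therefore turns weak convergence of bounded measures on a fixed ball into norm convergence. Hence $G_1$, and the part of $G_0$ without the terms $Y_\zeta\otimes\tau_\zeta$, converge to $\tilde\varphi_1\otimes\varphi_2$ as $\varepsilon\to0$. These parts do not depend on $m$.

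By Lemma 13, the limit is within $\delta/2$ of $\varphi$. By (A.8)–(A.10), the remaining terms of $G_0$ have norm at most $\mathit{const}\,\xi$. Thus $\|G_l-\varphi\|_\lambda\le\delta$ for small $\xi$, uniformly in $m$.

*The discrepancy.* By (A.11), the transform of $\nu_\varepsilon*G_1-\nu'*G_0$ is
$$\sum_{\zeta\in Z}A_\zeta\,\hat\omega(z)\,\frac{\hat\nu'(z)}{z-\zeta_\varepsilon}\,e^{(z-\zeta_\varepsilon)T_\zeta}\,\hat\tau_\zeta(w)\hat\varphi_2(w).$$
The fraction is the transform of the bounded, compactly supported measure $I_\zeta\nu'$. The factor $e^{zT_\zeta}$ represents a translation.

The terms with $|T_\zeta|=\infty$ vanish. Collect the middle terms in $D$ and the terms with $|\operatorname{Re}\zeta|\le\lambda/2$ in $D'$. By (A.9) and (A.10), each nonzero term of $D$ has $\|\cdot\|_0$ norm $O(\varepsilon^{j(\zeta)}m^{\gamma_\zeta-1})$. Each nonzero term of $D'$ has $\|\cdot\|_\Lambda$ norm $O(\varepsilon^{j(\zeta)})$, and there $\gamma_\zeta=1/2$. Now (A.8) gives (A.5), and the lower bound follows.

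If $\Gamma(N)=0$, then $j_0=\infty$, and $\tau_\zeta=0$ for every $\zeta\in Z$ with $|\operatorname{Re}\zeta|<\lambda$. Thus $D=D'=0$, and $g$ is hidden. $\square$

*Proof of Corollary 6.* Since $\mathcal Q$ increases with $\eta$, under (v) we may replace $\eta$ by $\min(\eta,\eta_0)$. Let $Z$ be the set of zeros with $|\zeta|<N=M_d\lambda/\eta$.

(a) Require that $g_*$ be orthogonal to quadratics and that $C(\zeta\mathbf e_0)=0$ for $\zeta\in Z$. These are at most $d(3+3RN)$ real linear conditions on $g$. By Lemma 2, they give $j_0\ge2$ and $j(\zeta)\ge2$ on $Z$. Hence $\Gamma(N)\le1/4$, and Theorem 5(b) applies.

(b) Take the monomials of degree at most two and, under (v), the functions $e^{\zeta a}$ with $\zeta\in Z$. Lyapunov's theorem states that the range of a nonatomic finite-dimensional vector measure is convex [13, Theorem 5.5]. By repeated halving, we can split $\mathbb R^n$ into $2^d$ Borel sets, each carrying the fraction $2^{-d}$ of the $\mu$-integral of every chosen function.

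Let $g$ take the $2^d$ values in $\{-1,1\}^d$ on these sets. Then $g$ is orthogonal to quadratics, and
$$\mathsf Egg^\top=\mathrm I_d,\qquad\mathsf E(a^0-\mathsf Ea^0)\otimes g^{\otimes2}=0,\qquad\mathsf Eg^{\otimes3}=0.$$
Thus $g=g_*$ and $j_0=\infty$. Under (v), also $\mathsf Eg^{\otimes r}e^{\zeta a^0}=0$ for all $r$ and $\zeta\in Z$, so $\Gamma(N)=0$. Theorem 4(b) or Theorem 5(b) shows that $g$ is hidden. $\square$
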